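\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\step}[1]{\medskip\noindent{\footnotesize\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short mean-field analysis of stochastic networks with double reservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the car-sharing network of Fricker and Mohamed, in which $N$ identical stations have finite capacity $K$ and each user books both a car and a parking space. These authors obtained its mean-field limit, and proved that the limit has a unique equilibrium when the reservation time is short enough. We give short and elementary proofs of both results. Mean-field convergence and propagation of chaos on finite time intervals are obtained with error bounds, under conditions on the initial state which are also shown to be necessary. Existence and uniqueness of the equilibrium are proved for all positive rates and any number $s\in[0,K]$ of cars per station, so the restriction on the reservation time is removed. The idea is to count the free parking spaces as an additional queue. Available cars and free spaces then play symmetric roles, and one likelihood ratio comparison replaces the combinatorial estimates.
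\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a station-based car-sharing system, a trip requires a car at the origin and a parking space at the destination. Some operators, such as the former Autolib' in Paris, let the user book both in advance. A booking then ties two stations together for some time, and the states of the stations no longer form a Markov process. Fricker and Mohamed~\cite{FM} showed that a large network of this kind has nevertheless a Markovian mean-field limit, and they studied its equilibrium. The purpose of this paper is to prove their theorems in a simpler way.

\subsection{Simple reservation model}
There are $N$ stations with $K$ parking spaces each, and $M_N$ cars. Each station receives users at rate $\lambda$, and each user draws a destination uniformly among the $N$ stations. The request is lost unless the origin has an available car and the destination has a free space. If it is accepted, the space is booked and the car leaves at once, for an exponential time of mean $1/\mu$. This is the model of \cite{BF,BFM}. The regime of interest is $N\to\infty$ with $M_N/N\to s$.

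\subsection{Double reservation model}
In the model of \cite{FM}, an accepted request books the car as well as the space. The car stays at the origin for an exponential time of mean $1/\nu$, the \emph{reservation time}, and only then starts its trip. Simple reservation is formally the case $\nu=\infty$. Throughout the paper, $K\geq1$ and $\lambda,\mu,\nu\in(0,\infty)$.

\subsection{Discussion of the model}\mbox{}

{\bf Initial state}: The convergence theorem of \cite{FM} leaves its assumptions on the initial state implicit, and convergence of the initial station states is not enough. A pending booking from a station to itself changes two things at that station simultaneously when the car is picked up, and such a jump does not exist in the limit. We give explicit conditions, and check in Proposition~\ref{necessary} that they cannot be weakened.

{\bf Fleet size}: Each car holds at least one parking space at all times. Hence the range of the parameter $s$ is $[0,K]$.

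{\bf Long-time behavior}: As in \cite{FM}, the limit in $N$ is taken on finite time intervals. We do not address the convergence of the limiting dynamics to its equilibrium.

\subsection{Main results and contribution}
A parking space goes around a cycle of five conditions: free, booked by a user who has not left yet, booked by a user who is driving, occupied by an available car, occupied by a booked car. We describe a station by the numbers of its spaces in these five conditions. Theorems~\ref{MV}, \ref{MF} and~\ref{EQ} below correspond to Theorems 1, 2 and 3 of \cite{FM}. No result of \cite{FM} is used in their proofs.

\subsubsection{Mean-field approach}
The limit of a station is a McKean--Vlasov process. In \cite{FM} it is built by a fixed point argument for Wasserstein distances on path space. The convergence is then proved by computing the increasing process of a martingale, proving tightness and identifying the limit points, and the propagation of chaos is deduced from \cite{Sz}.

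Here the process is read off from an ordinary differential equation in finite dimension (Theorem~\ref{MV}). The convergence rests on one observation, Lemma~\ref{split}: a set of stations jumps exactly at the mean-field rates given by the empirical measure, except for the bookings with both ends in the set. Gr\"onwall's lemma then gives the convergence of the empirical measure, and a coupling gives the propagation of chaos in total variation on path space (Theorem~\ref{MF}). The first result holds when the initial empirical measure converges and there are initially $o(N)$ bookings from a station to itself. The second then holds, for instance, for exchangeable initial states.

\subsubsection{The equilibrium}
In \cite{FM}, uniqueness is first proved for simple reservation, by the global inversion theorem, inequalities between sums of factorials and an induction on $K$. It is then extended by continuity to large $\nu$. The case of arbitrary $\nu$ is left open there.

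Theorem~\ref{EQ} gives existence and uniqueness for every $\nu>0$ and $s\in[0,K]$. Let $V$ and $F$ be the numbers of available cars and of free spaces at a station, and let $p=\P(V>0)$ and $q=\P(F>0)$. The product-form distribution is unchanged when $V$ is exchanged with $F$ and $p$ with $q$. Moreover, $V$ increases with $p$ and decreases with $q$ in the likelihood ratio order. These two facts show that the equilibria form a decreasing curve in the $(p,q)$ plane, along which $\E V$ increases and $\E F$ decreases. The fleet size is a convex combination of $\E V$ and $K-\E F$, so it is strictly monotone along the curve.

\subsection{Related works}
The model, the limiting equation and the product form of its equilibria are those of \cite{FM}, where the merging of the three infinite-server queues into one is also used. For simple reservation, uniqueness goes back to Bourdais and Fricker~\cite{BF}; see also \cite{BFM}. The plan of parametrizing the equilibria by a curve and proving that $s$ is monotone along it is theirs. Our flow identity between cars and free spaces is their Property~2. They also noticed, in other coordinates, the symmetry between empty and full stations (Property~4). They derived it after uniqueness and applied it to performance, whereas here it is the means of proving uniqueness. Fayolle and Fricker~\cite{FF} study the long-time behavior of the simple reservation limit, mainly for infinite capacity. We know of no earlier proof of uniqueness for double reservation with arbitrary $\nu$.

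The tools are classical. Closing a finite-capacity system into a cycle, the duality between customers and holes, and the product form are due to Gordon and Newell~\cite{GN1,GN2}. Monotonicity of closed networks in the service rates was studied by Shanthikumar and Yao~\cite{SY}; the instance we need is proved directly. The martingale and Gr\"onwall argument is that of Kurtz~\cite{Ku}, applied to a function of a Markov chain as in Darling and Norris~\cite{DN}. Propagation of chaos in total variation for networks goes back to Graham and M\'el\'eard~\cite{GM}.

\subsection*{Outline of the paper}
Section~\ref{S:model} sets up the network and Section~\ref{S:limit} constructs the limiting process. The convergence is proved in Section~\ref{S:MF}. Section~\ref{S:EQ}, on the equilibrium, can be read directly after Section~\ref{S:limit}.

\section{The model}\label{S:model}

For $1\leq i,j\leq N$, let $X^N_{i,j}(t)$ count the cars which are booked at station $i$ for a trip to $j$ and have not been picked up. Let $X^N_{0,j}(t)$ count the cars driving to $j$, and $X^N_{i,0}(t)$ the cars available at $i$. The array $(X^N(t))$ is a Markov process on a finite set.

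\subsection{The state of a station}
The state of station $i$ is $Z^N_i=(F^N_i,R^{r,N}_i,R^N_i,V^N_i,V^{r,N}_i)$, where
\[
R^{r,N}_i=\sum_{j=1}^N X^N_{j,i},\qquad R^N_i=X^N_{0,i},\qquad V^N_i=X^N_{i,0},\qquad V^{r,N}_i=\sum_{j=1}^N X^N_{i,j},
\]
and the number $F^N_i$ of free spaces is $K$ minus the sum of these four numbers. This is the state used in \cite{FM}, with the redundant coordinate $F^N_i$ added. It belongs to
\[
\Sigma=\{n=(n_0,\ldots,n_4)\in\N^5:\ n_0+\cdots+n_4=K\}.
\]
Coordinates are indexed modulo $5$, and $e_0,\ldots,e_4$ are the unit vectors. We call \emph{move $k$} the transition $n\to n-e_k+e_{k+1}$. The empirical measure of the stations is
\[
\Lambda^N(t)=\frac1N\sum_{i=1}^N\delta_{Z^N_i(t)}.
\]
Probability measures on $\Sigma$ are row vectors, their set is $\mathcal P(\Sigma)$, and $\|\cdot\|$ is the $\ell^1$ norm. We write $m(f)$ for the mean of $f$ under $m$. Since each car is counted exactly once in $n_2+n_3+n_4$, we have $\Lambda^N(t)(n_2+n_3+n_4)=M_N/N$.

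\subsection{Transitions of the Markov process}
There are three kinds of events. The indices $i$ and $j$ range over $\{1,\ldots,N\}$ and may be equal.
\begin{itemize}
\item[-] \emph{Reservation $(i,j)$}, at rate $(\lambda/N)\ind{V^N_i>0,\,F^N_j>0}$. One unit passes from $X^N_{i,0}$ to $X^N_{i,j}$. This performs move $3$ at $i$ and move $0$ at $j$.
\item[-] \emph{Pick-up $(i,j)$}, at rate $\nu X^N_{i,j}$. One unit passes from $X^N_{i,j}$ to $X^N_{0,j}$. This performs move $4$ at $i$ and move $1$ at $j$.
\item[-] \emph{Return at $j$}, at rate $\mu X^N_{0,j}$. One unit passes from $X^N_{0,j}$ to $X^N_{j,0}$. This performs move $2$ at $j$.
\end{itemize}
The total rate of events is at most $bN$, where $b=\lambda+K(\mu+\nu)$.

\section{The asymptotic process}\label{S:limit}

\subsection{Introduction to the asymptotic process}
For $p,q\geq0$, let $L_{p,q}$ be the generator on $\Sigma$ under which move $k$ has rate $r_k(n)$, where
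\begin{equation}\label{rates}
(r_0,r_1,r_2,r_3,r_4)(n)=\big(\lambda p\ind{n_0>0},\ \nu n_1,\ \mu n_2,\ \lambda q\ind{n_3>0},\ \nu n_4\big).
\end{equation}
It describes $K$ customers in a cycle of five queues. For $m\in\mathcal P(\Sigma)$, put
\[
p(m)=m(n_3>0),\qquad q(m)=m(n_0>0),
\]
and write $L_m$ and $r^m_k$ for the generator and the rates with these values of $p$ and $q$.

Sum the rates of the reservations, or of the pick-ups, over one of their two indices. This gives the following exact identity:
\begin{equation}\label{exact}
\text{the events performing move $k$ at station $i$ have total rate } r_k^{\Lambda^N(t)}\big(Z^N_i(t)\big).
\end{equation}
It leads to the Fokker--Planck equation
\begin{equation}\label{ODE}
\frac{d}{dt}\Lambda(t)=\Lambda(t)L_{\Lambda(t)},\qquad \Lambda(0)=\Lambda_0,
\end{equation}
and to the stochastic equation
\begin{equation}\label{SDE}
\overline Z(t)=\overline Z(0)+\sum_{k=0}^4(e_{k+1}-e_k)\iint_{(0,t]\times\R_+}\ind{h<r_k^{m(u)}(\overline Z(u^-))}\,\mathcal N_k(du,dh),
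\end{equation}
where $m(u)$ is the law of $\overline Z(u^-)$. The $\mathcal N_k$ are independent Poisson processes of unit intensity on $\R_+^2$, independent of $\overline Z(0)$. These are the limiting equations of \cite{FM}, up to a rescaling and relabelling of the Poisson processes.

\subsection{A first result}

\begin{theorem}[McKean--Vlasov process]\label{MV}
For every $\Lambda_0\in\mathcal P(\Sigma)$, equation~\eqref{ODE} has a unique solution $\Lambda:\R_+\to\mathcal P(\Sigma)$. If $\overline Z(0)$ has law $\Lambda_0$, then \eqref{SDE} has a unique solution. It is a Markov process with generator $L_{\Lambda(t)}$ at time $t$, and $\overline Z(t)$ has law $\Lambda(t)$.
\end{theorem}

\begin{proof}
Extend $p(m)$ and $q(m)$ to all $m\in\R^\Sigma$ by truncating the two linear forms to $[0,1]$. The field $m\mapsto mL_m$ is locally Lipschitz with linear growth, so \eqref{ODE} has a unique global solution $\Lambda$. This solution satisfies the linear forward equation of the generators $L_{\Lambda(t)}$. It therefore stays in $\mathcal P(\Sigma)$, where the truncation has no effect.

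Now prescribe a measurable curve $m$ in \eqref{SDE}. Only the Poisson points with $h\leq b$ matter, and they are finitely many in bounded time, so the equation is solved uniquely from one point to the next. The solution is Markov with generators $L_{m(t)}$ and has no fixed jump time. Its law is the unique solution of $y(t)=\Lambda_0+\int_0^t y(u)L_{m(u)}\,du$. For $m=\Lambda$ this gives $y=\Lambda$, which proves existence. Conversely, any solution of \eqref{SDE} has $y=m$. Then $m$ solves \eqref{ODE}, so $m=\Lambda$, which proves uniqueness.
\end{proof}

\section{Mean-field limit}\label{S:MF}

Fix $T>0$ and $\Lambda_0\in\mathcal P(\Sigma)$, and let $\Lambda$ and $\overline Z$ be given by Theorem~\ref{MV}. For a set $A$ of stations, let $Z^N_A=(Z^N_i)_{i\in A}$, and let $\overline Z_A$ be a family of independent copies of $\overline Z$ indexed by $A$. We write $\dtv$ for the total variation distance between the laws of two random elements. The initial state enters through
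\begin{align*}
\eps_N&=\E\|\Lambda^N(0)-\Lambda_0\|+\frac1N\sum_{i=1}^N\E X^N_{i,i}(0)+\frac1{\sqrt N},\\
\delta_N(A)&=\dtv\big(Z^N_A(0),\overline Z_A(0)\big)+\sum_{i,j\in A}\E X^N_{i,j}(0).
\end{align*}

\begin{theorem}[Mean-field convergence]\label{MF}
There is a constant $C$, depending only on $K,\lambda,\mu,\nu$ and $T$, such that for all $N$, all initial distributions and all $A\subset\{1,\ldots,N\}$,
\begin{gather}
\E\sup_{t\leq T}\|\Lambda^N(t)-\Lambda(t)\|\leq C\eps_N,\label{LLN}\\
\dtv\big((Z^N_A(t))_{t\leq T},(\overline Z_A(t))_{t\leq T}\big)\leq C\Big(\delta_N(A)+|A|\eps_N+\frac{|A|^2}{N}\Big).\label{chaos}
\end{gather}
Hence, if $\eps_N\to0$, the process $(\Lambda^N(t))$ converges in distribution to $(\Lambda(t))$. If also $\delta_N(A)\to0$ for a fixed finite set $A$, the stations of $A$ converge in distribution to independent copies of $(\overline Z(t))$. The second condition follows from the first when the law of $X^N(0)$ is invariant under permutations of the stations.
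\end{theorem}

\subsection{Transition rates of a set of stations}
For $z'\neq Z^N_A(t)$, let $J_A(t,z')$ be the total rate of the events which take $Z^N_A(t)$ to $z'$. It is a function of $X^N(t)$. Let $L^A_m$ be the generator on $\Sigma^A$ of independent chains with generator $L_m$. Finally, let
\[
\kappa_A(t)=\sum_{i,j\in A}\Big(\frac\lambda N+\nu X^N_{i,j}(t)\Big),
\]
which bounds the total rate of the events performing two moves in $A$.

\begin{lemma}[Splitting]\label{split}
With $z=Z^N_A(t)$,
\[
\sum_{z'\neq z}\big|J_A(t,z')-L^A_{\Lambda^N(t)}(z,z')\big|\leq3\kappa_A(t).
\]
Moreover,
\[
\E\int_0^T\kappa_A(t)\,dt\leq\sum_{i,j\in A}\E X^N_{i,j}(0)+\frac{2\lambda T|A|^2}{N}.
\]
\end{lemma}

\begin{proof}
By \eqref{exact}, the rates $L^A_{\Lambda^N(t)}(z,\cdot)$ are obtained by assigning the rate of each event to each of the moves it performs in $A$, taken separately. The rates $J_A(t,\cdot)$ are obtained by assigning it to the jump which the event actually causes. The two rules agree for an event with at most one move in $A$. An event with two moves in $A$ is counted twice by the first rule and once by the second, so it adds at most three times its rate to the sum.

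For the second bound, $\E\int_0^T\nu X^N_{i,j}(t)\,dt$ is the mean number of pick-ups $(i,j)$ up to time $T$. Each of them ends a booking which was present at time $0$ or was made later. Their mean number is thus at most $\E X^N_{i,j}(0)+\lambda T/N$.
\end{proof}

\subsection{Convergence of the empirical measure process}
Let $n\in\Sigma$. By Lemma~\ref{split} with $A=\{i\}$, the generator of $X^N$ applied to $\ind{Z^N_i=n}$ differs from $L_{\Lambda^N}(Z^N_i,n)$ by at most $3\kappa_{\{i\}}$. Averaging Dynkin's formula over $i$ gives
\begin{equation}\label{Dynkin}
\Lambda^N(t)=\Lambda^N(0)+\int_0^t\Lambda^N(u)L_{\Lambda^N(u)}\,du+D^N(t)+\mathcal M^N(t),
\end{equation}
where $\mathcal M^N$ is a martingale started at $0$ and, for each coordinate $n$,
\[
\E\sup_{t\leq T}|D^N_n(t)|\leq\frac3N\sum_{i=1}^N\E\int_0^T\kappa_{\{i\}}(t)\,dt\leq(3+6\lambda T)\eps_N.
\]
Events occur at rate at most $bN$, and each changes $\Lambda^N_n$ by at most $2/N$. Hence $\E\,\mathcal M^N_n(T)^2\leq4bT/N$, and Doob's inequality gives $\E\sup_{t\leq T}|\mathcal M^N_n(t)|\leq4\sqrt{bT/N}$.

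The map $m\mapsto mL_m$ is polynomial on $\mathcal P(\Sigma)$, hence Lipschitz with some constant $c$. Subtract the integrated form of \eqref{ODE} from \eqref{Dynkin}. By Gr\"onwall's lemma,
\[
\sup_{t\leq T}\|\Lambda^N(t)-\Lambda(t)\|\leq e^{cT}\Big(\|\Lambda^N(0)-\Lambda_0\|+\sup_{t\leq T}\|D^N(t)+\mathcal M^N(t)\|\Big).
\]
Taking expectations proves \eqref{LLN}.

\subsection{Propagation of chaos}
We couple $X^N$ with a process $Y$ on $\Sigma^A$, the pair being a non-homogeneous Markov process on a finite set. Choose $Y(0)$ with law $\Lambda_0^{\otimes A}$ and maximally coupled with $Z^N_A(0)$. The events of $X^N$ always keep their rates. When $Y\neq Z^N_A$, the process $Y$ jumps independently, with generator $L^A_{\Lambda(t)}$. When $Y=Z^N_A=z$, write $J=J_A(t,z')$ and $\ell=L^A_{\Lambda(t)}(z,z')$ for each $z'\neq z$. An event taking $Z^N_A$ to $z'$ takes $Y$ along with probability $\min(1,\ell/J)$, and $Y$ also jumps alone to $z'$ at rate $(\ell-J)^+$.

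In every state of the pair, the jump rates of $Y$ are those of $L^A_{\Lambda(t)}$. So $Y$ has the law of $\overline Z_A$. While $Y$ and $Z^N_A$ agree, they separate at rate
\[
\sum_{z'\neq z}\big|J_A(t,z')-L^A_{\Lambda(t)}(z,z')\big|\leq3\kappa_A(t)+\lambda|A|\,\|\Lambda^N(t)-\Lambda(t)\|,
\]
by Lemma~\ref{split} and \eqref{rates}. The probability that the paths differ on $[0,T]$ is at most $\P(Y(0)\neq Z^N_A(0))$ plus the expected integral of this bound. Lemma~\ref{split} and \eqref{LLN} now give \eqref{chaos}.

Suppose finally that the initial law is invariant under permutations. Given $\Lambda^N(0)$, the vector $Z^N_A(0)$ is a sample without replacement from the $N$ initial states. Comparing it with a sample with replacement gives $\dtv(Z^N_A(0),\overline Z_A(0))\leq|A|^2/N+|A|\eps_N$. By symmetry, $\E X^N_{i,i}(0)\leq\eps_N$, and $\E X^N_{i,j}(0)\leq K/(N-1)$ for $i\neq j$. Thus $\eps_N\to0$ implies $\delta_N(A)\to0$. The proof of Theorem~\ref{MF} is complete.\qed

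\subsection{The initial conditions}
The next result is not needed elsewhere. It shows that Theorem~\ref{MF} covers every case in which its two conclusions hold together.

\begin{proposition}[Necessity]\label{necessary}
If $\Lambda^N$ converges in distribution to $\Lambda$ in the Skorohod space on $[0,T]$, then $\eps_N\to0$. If $A$ is fixed and $Z^N_A$ converges in the same sense to $\overline Z_A$, then $\delta_N(A)\to0$.
\end{proposition}

\begin{proof}
In both cases the values at time $0$ converge, so only the terms $X^N_{i,j}(0)$ have to be considered. A booking present at time $0$ is picked up by time $T$ with probability $\gamma=1-e^{-\nu T}$.

Take $f(n)=n_1n_4$. A reservation or a pick-up $(i,i)$ changes $f(Z^N_i)$ by exactly $1$ more than the sum of the changes due to its two moves taken separately. By \eqref{exact} and Dynkin's formula,
\[
\E\Big[\Lambda^N(T)(f)-\Lambda^N(0)(f)-\int_0^T\Lambda^N(t)(L_{\Lambda^N(t)}f)\,dt\Big]
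\]
is $1/N$ times the mean number of such events up to time $T$, over all $i$. It is therefore at least $(\gamma/N)\sum_i\E X^N_{i,i}(0)$. If $\Lambda^N$ converges to $\Lambda$, it tends to $0$ by \eqref{ODE} and bounded convergence.

For the second claim, consider the paths in $\Sigma^A$ having a jump which is not a single move. They form a closed set, because paths close enough in the Skorohod metric visit the same sequence of states. This set has probability $0$ for $\overline Z_A$. For $Z^N_A$ its probability is at least $\gamma\,\P(\sum_{i,j\in A}X^N_{i,j}(0)>0)$, which must then tend to $0$. The bound $X^N_{i,j}\leq K$ concludes the proof.
\end{proof}

\section{Equilibrium of the asymptotic process}\label{S:EQ}

An \emph{equilibrium point} is a probability $\pi$ on $\Sigma$ such that $\pi L_\pi=0$. Its \emph{fleet size} is $\pi(n_2+n_3+n_4)$. For $\rho=(\rho_1,\rho_2)\in(0,\infty)^2$, let $\pi^\rho$ be the probability on $\Sigma$ given by
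\[
\pi^\rho(n)\ \propto\ \frac{(\mu\rho_1/\nu)^{n_1}}{n_1!}\,\frac{\rho_1^{n_2}}{n_2!}\,\rho_2^{n_3}\,\frac{(\mu\rho_1/\nu)^{n_4}}{n_4!}.
\]

\begin{theorem}[Uniqueness and characterization of the equilibrium point]\label{EQ}
For all $\lambda,\mu,\nu>0$, $K\geq1$ and $s\in[0,K]$, there is exactly one equilibrium point with fleet size $s$. It is $\delta_{Ke_0}$ if $s=0$, and $\delta_{Ke_3}$ if $s=K$. If $0<s<K$, it is $\pi^\rho$, where $\rho$ is the unique solution in $(0,\infty)^2$ of
\begin{equation}\label{FPE}
\rho_1=\frac\lambda\mu\,\pi^\rho(n_3>0),\qquad s=\pi^\rho(n_2+n_3+n_4).
\end{equation}
\end{theorem}

The proof has four steps.

\step{STEP 1: PRODUCT FORM AND SYMMETRY.}
Let $\pi$ be an equilibrium point, with $p=p(\pi)$ and $q=q(\pi)$. Testing $\pi L_\pi=0$ against $n_1$, $n_2$ and $n_4$ gives
\begin{equation}\label{Little}
\lambda pq=\nu\pi(n_1)=\mu\pi(n_2)=\nu\pi(n_4).
\end{equation}
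If $pq=0$, then $\pi$-almost surely $n_1=n_2=n_4=0$, and $\pi$ is $\delta_{Ke_0}$ (if $p=0$) or $\delta_{Ke_3}$ (if $q=0$). These two measures are indeed equilibria, with fleet sizes $0$ and $K$.

For arbitrary $p,q>0$, the generator $L_{p,q}$ is irreducible. Define on $\N^5$
\[
W(n)=p^{-n_0}\,q^{-n_3}\,\frac{(\lambda/\nu)^{n_1+n_4}(\lambda/\mu)^{n_2}}{n_1!\,n_2!\,n_4!},
\]
so that $W(n)r_k(n)=\lambda W(n-e_k)$ when $n_k>0$. The flow out of $n$ by move $k$ and the flow into $n$ by move $k-1$ are then both equal to $\lambda W(n-e_k)$, and both vanish when $n_k=0$. So the invariant probability $\pi_{p,q}$ of $L_{p,q}$ is proportional to $W$ on $\Sigma$. Summing over $n$ shows that the five moves have the same mean rate:
\begin{equation}\label{flow}
p\,\pi_{p,q}(n_0>0)=q\,\pi_{p,q}(n_3>0),\qquad \nu\pi_{p,q}(n_1)=\mu\pi_{p,q}(n_2)=\nu\pi_{p,q}(n_4).
\end{equation}
Since $\pi_{p,q}$ has full support, its fleet size lies in $(0,K)$. This settles the cases $s=0$ and $s=K$.

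Under $\pi_{p,q}$, let $F=n_0$, $I=n_1+n_2+n_4$ and $V=n_3$. With $a=\lambda/\mu+2\lambda/\nu$, the multinomial formula gives
\begin{equation}\label{three}
\P(F=f,\ I=i,\ V=v)\ \propto\ p^{-f}\,\frac{a^i}{i!}\,q^{-v},\qquad f+i+v=K.
\end{equation}
This is invariant under the exchange of $(F,p)$ and $(V,q)$. Therefore, if we set
\[
\alpha(p,q)=\P(V>0),\qquad\beta(p,q)=\E V,
\]
then $\P(F>0)=\alpha(q,p)$ and $\E F=\beta(q,p)$. By \eqref{flow}, we can define
\begin{equation}\label{H}
H(p,q)=\frac{\alpha(p,q)}{p}=\frac{\alpha(q,p)}{q}.
\end{equation}
The equilibria other than the two point masses are exactly the $\pi_{p,q}$ with $\alpha(p,q)=p$ and $\alpha(q,p)=q$, that is, with $H(p,q)=1$.

By \eqref{flow} again, $\pi_{p,q}(n_1)=\theta\,\E I$ with $\theta=\mu/(\nu+2\mu)\in(0,1)$. The fleet size of $\pi_{p,q}$ is thus $K-\E F-\theta\,\E I$. Since $I=K-F-V$, it equals
\begin{equation}\label{size}
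\sigma(p,q)=\theta\,\beta(p,q)+(1-\theta)\big(K-\beta(q,p)\big).
\end{equation}

\step{STEP 2: A LIKELIHOOD RATIO COMPARISON.}

\begin{lemma}[Monotonicity]\label{mono}
The functions $\alpha$ and $\beta$ are continuous on $(0,\infty)^2$, strictly increasing in $p$ and strictly decreasing in $q$. For fixed $p$, the limits of $\alpha(p,q)$ as $q\to0$ and $q\to\infty$ are $1$ and $0$.
\end{lemma}

\begin{proof}
We use a standard fact twice. Let $P$ and $Q$ be positive probabilities on $\{0,\ldots,d\}$ with $Q(j+1)/Q(j)>P(j+1)/P(j)$ for all $j<d$. Then $h=Q/P$ is strictly increasing, so for any non-decreasing and non-constant $g$,
\[
Q(g)-P(g)=\sum_{i<j}P(i)P(j)\big(g(j)-g(i)\big)\big(h(j)-h(i)\big)>0.
\]

Let $G_d(y)=\sum_{i=0}^dy^i/i!$. For $d\geq1$, the Poisson distribution of parameter $y>0$ conditioned on $\{0,\ldots,d\}$ has mean $c_d(y)=yG_{d-1}(y)/G_d(y)$. Its successive ratios are $y/(j+1)$, so $c_d$ is strictly increasing.

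Summing \eqref{three} over $i$, with $f=K-v-i$, gives $\P(V=v)\propto(p/q)^vG_{K-v}(ap)$. Hence
\[
\frac{\P(V=v+1)}{\P(V=v)}=\frac{c_{K-v}(ap)}{aq},\qquad0\leq v<K.
\]
These ratios are strictly increasing in $p$ and strictly decreasing in $q$. Apply the fact with $g(v)=\ind{v>0}$ and with $g(v)=v$. Continuity and the two limits are clear from the same formula.
\end{proof}

\step{STEP 3: THE CURVE OF EQUILIBRIA.}
By Lemma~\ref{mono}, the first expression in \eqref{H} shows that $H$ is strictly decreasing in $q$. The second shows that it is strictly decreasing in $p$.

The equation $H(p,q)=1$ forces $p=\alpha(p,q)<1$ and $q=\alpha(q,p)<1$. For each $p\in(0,1)$, by Lemma~\ref{mono}, it has exactly one solution $q=\phi(p)$. As $H$ is strictly decreasing in both variables, $\phi$ is strictly decreasing. As $H$ is symmetric, $\phi\circ\phi$ is the identity. So $\phi$ is a decreasing bijection of $(0,1)$. In particular it is continuous, and $\phi(p)\to0$ as $p\to1$.

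\step{STEP 4: THE FLEET SIZE ALONG THE CURVE.}
By Lemma~\ref{mono}, $\beta(p,\phi(p))$ is strictly increasing in $p$ and $\beta(\phi(p),p)$ is strictly decreasing. By \eqref{size}, the function $p\mapsto\sigma(p,\phi(p))$ is continuous and strictly increasing.

For $q=\phi(p)$ we have $\E V\leq Kp$ and $\E F\leq Kq$, and $\E I=apq$ by \eqref{Little}. Thus
\[
\sigma(p,q)\leq\E V+\E I\leq(K+a)p,\qquad K-\sigma(p,q)\leq\E F+\E I\leq(K+a)q.
\]
So $p\mapsto\sigma(p,\phi(p))$ maps $(0,1)$ bijectively onto $(0,K)$. For every $s\in(0,K)$, there is therefore exactly one pair $(p,q)\in(0,\infty)^2$ with $H(p,q)=1$ and $\sigma(p,q)=s$, and exactly one equilibrium point with fleet size $s$.

Finally, $(p,q)\mapsto\rho=(\lambda p/\mu,\,p/q)$ is a bijection of $(0,\infty)^2$, and multiplying $W$ by $p^K$ shows that $\pi_{p,q}=\pi^\rho$. In these variables, the equations $H(p,q)=1$ and $\sigma(p,q)=s$ are the equations~\eqref{FPE}. This proves Theorem~\ref{EQ}.\qed

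\begin{remark}
The rate $\nu$ enters Steps 2 to 4 only through $a$ and the weight $\theta$ in \eqref{size}, whose two terms are separately monotone along the curve. This is why no condition on $\nu$ appears. With queues $1$ and $4$ removed, so that $a=\lambda/\mu$ and $\theta=0$, the same proof gives the uniqueness theorem of \cite{BF,BFM} for simple reservation, for $s\in[0,K]$.
\end{remark}

\end{document}
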